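\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Optimal $\alpha$ of Closed-loop Stochastic Differential Games\\ with Nondegenerate Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest $\alpha$, denoted $\alpha^*$, for which an $N$-player closed-loop stochastic differential game is an $\alpha$-potential game. We assume that the action sets are compact and convex, that the diffusion is bounded and uniformly elliptic, and that each player alone controls the variance of one state coordinate, over a relative range at least $\gamma>0$. The policies are all Markov feedbacks with bounded first and second space derivatives, with no common bound imposed. Let $\Lambda$ be the distance from the game to the games of identical interest. We prove that $\gamma^2\Lambda/1088\le\alpha^*\le\Lambda$, whatever the number of players, the horizon, the drift and the costs. Thus such a game is nearly potential only when it is nearly a team. For heterogeneous players with independent noises and mean-field type interactions, we obtain the exact asymptotic value $\alpha^*=\Lambda+O(N^{-1/6})$. The number $\Lambda$ is the maximum cycle mean of a matrix of single-agent control values, and it comes with an explicit $\Lambda$-potential function. The proofs use rapidly oscillating volatility to send signals that Markov policies can read.
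\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Potential games.}
A game is a potential game, in the sense of Monderer and Shapley \cite{MS}, if one function records the change in cost of any player who deviates alone. Minimizers of this function are Nash equilibria. The simplest examples are the games of identical interest, or teams, in which the costs differ by constants. Static games and open-loop dynamic games provide many others. Under state feedback the property is much more restrictive. A Markov game whose stage games are potential need not be potential \cite{LOPP}. Hosseinirad et al.\ \cite{HSPK} showed that scalar two-player linear-quadratic games with full-state feedback are potential only if they are almost teams. Guo and Zhang \cite[Proposition 4.8]{GZ} proved, under a rank condition, that a linear-quadratic Markov potential game has identical costs.

\paragraph{$\alpha$-potential games.}
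Guo et al.\ \cite{GLMSW,GLZ} relaxed the definition by allowing an error $\alpha$ in the potential identity, in the spirit of the near-potential games of \cite{COP}. A minimizer of an $\alpha$-potential function is an $\alpha$-Nash equilibrium ($\alpha$-NE). Every game with bounded costs is an $\alpha$-potential game for some $\alpha$. The reach of the method is therefore decided by the optimal parameter $\alpha^*$.

\paragraph{$\alpha$-NE and estimation of $\alpha$.}
For stochastic differential games (SDGs), Guo, Li and Zhang \cite[Section 2.1]{GLZ} point out the difficulty of computing $\alpha^*$. They bound it from above by the asymmetry of the second-order derivatives of the costs. In \cite{GLZb} this asymmetry is estimated through backward stochastic differential equations (BSDEs), which allows the control to enter the diffusion coefficient. Guo, Wang and Zhang \cite{GWZ} relate the vanishing of the parameter in large open-loop games to the potential structure of the limiting mean field game. For finite Markov games, \cite[Proposition 4.3]{GLMSW} bounds $\alpha^*$ from above for small perturbations of a team.

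\paragraph{Open and closed-loop control in SDGs.}
Our starting point is the paper of Li and Zhang \cite{LZ}. They treat closed-loop games in which each player's action enters both the drift and the diffusion of her state. For mean-field type interactions, their upper bound on $\alpha$ contains terms which do not vanish as $N\to\infty$, in cases where the open-loop bound is $O(1/N)$. An upper bound cannot tell whether this is a property of the game or of the estimate. Accordingly, \cite[Section 6]{LZ} leaves closed-loop lower bounds as an open problem.

\paragraph{Motivations and contributions.}
We ask for the actual size of $\alpha^*$. Let $V_i$ be the cost of player $i$ as a function of the policy profile, and write $\osc=\sup-\inf$. The distance from the game to the teams is
\begin{equation}\label{Lambda}
\Lambda=\inf_{\Phi}\max_{i}\ \osc(V_i-\Phi).
\end{equation}
The bound $\alpha^*\le\Lambda$ is immediate. It looks wasteful, because it compares arbitrary profiles, whereas $\alpha^*$ only involves unilateral deviations. We show that it is sharp when the diffusion is controlled.

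Our standing assumptions are (A1)--(A3) of Section \ref{s2}. The action sets are compact and convex, the dynamics are Lipschitz with bounded and uniformly elliptic diffusion, and the costs are continuous with quadratic growth. Each player alone controls the variance of one coordinate, over a relative range at least $\gamma>0$. All Markov policies with bounded first and second space derivatives are admissible.

\begin{itemize}
\item \emph{Every population size.} Theorem \ref{th1} gives $\gamma^2\Lambda/1088\le\alpha^*\le\Lambda$. The constant involves neither $N$, the horizon, the drift nor the costs, and no symmetry or weak interaction is assumed. So the only nearly potential games in this class are the perturbed teams. The dependence on $\gamma$ cannot be removed (Proposition \ref{sharp}).

\item \emph{Large populations.} Under the mean-field type condition (A4), which includes independent noises, Theorem \ref{th2} gives $\Lambda-CN^{-1/6}\le\alpha^*\le\Lambda$. Here $\Lambda$ is the maximum cycle mean of the matrix $d_{i,j}=\sup(V_i-V_j)$, whose entries are values of ordinary stochastic control problems. For suitable constants $\lambda_i$, the function $\min_i(V_i-\lambda_i)$ is an asymptotically optimal potential.
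\end{itemize}

To our knowledge, these are the first matching bounds on $\alpha^*$ for nonlinear closed-loop SDGs. One restriction should be kept in mind. Our policies form the space $\Pi$ of \cite{LZ}, subject only to the action constraints. We do not impose the common bound on policy derivatives used in \cite[Theorem 4.2]{LZ}, and our lower bounds use steep policies.

The proofs do not differentiate the costs. A player modulates her variance by a fine travelling wave. This leaves the average of her actions unchanged, but it imprints a sign on the fine structure of the law of her state. The other players read the sign from the current state, with noise. The noise might seem fatal, since a small rate of wrong actions can ruin a policy. We overcome this by observing that lotteries between two policies have Markov versions whose mixing odds differ by a constant factor. A noisy signal suffices to switch between two such lotteries. In a large population, a small group of players can also amplify the signal, and this yields the sharp constant.

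The individual tools are classical: cycle tests \cite{MS}, cycle means \cite{Ka}, chattering controls \cite{ENJ}, periodic averaging \cite{BLP} and Markovian projection \cite{DS,Gy,BS}. Letting the signals of several players select an outcome is reminiscent of jointly controlled lotteries \cite{AM}.

\paragraph{An introductory illustrative example.}
Consider the dynamics of \cite{LZ},
\begin{equation}\label{LZdyn}
\dd X_{t,i}=\big(\bar b(t,X_{t,i},\bar X_t)+u_{t,i}\big)\dd t+\big(\bar\sigma(t,X_{t,i},\bar X_t)+u_{t,i}\big)\dd W^i_t,\qquad \bar X_t=\frac1N\sum_{k=1}^NX_{t,k},
\end{equation}
with $X_0=0$ and actions in $[u^-,u^+]$, $u^-<u^+$. Let $\bar b,\bar\sigma$ be Lipschitz, with $\bar\sigma$ bounded and $\inf\bar\sigma+u^->0$. Let
\[
V_i=V_0+\E\int_0^Tc(u_{t,i})\,\dd t,
\]
where $V_0$ is a common cost functional and $c$ is Lipschitz. With open-loop controls this is an exact potential game. With closed-loop policies,
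\[
\lim_{N\to\infty}\alpha^*=T\,(\max c-\min c).
\]
This error is already achieved by $\Phi=V_0$. In the limit, no potential function does better than one that ignores the private costs.

\medskip
Section \ref{s2} sets up the game. Section \ref{s3} constructs the signals. The main results are stated in Section \ref{s4} and proved in Section \ref{s5}. Section \ref{s6} concludes, and the technical proofs are collected in Appendix \ref{app}.

\section{Preliminaries}\label{s2}

\paragraph{Notation.}
Fix $T>0$ and $n\ge N\ge2$, and put $I_N=\{1,\dots,N\}$. Player $i$ chooses actions in a compact convex subset $U_i$ of a Euclidean space, and $U=\prod_iU_i$. Her set $\mathcal A_i$ of admissible policies consists of the Borel maps $\phi_i:[0,T]\times\R^n\to U_i$ which are $C^2$ in $x$, with bounded first and second $x$-derivatives. Put $\mathcal A=\prod_i\mathcal A_i$. A function of $(t,x)$ is called \emph{smooth} if it is $C^\infty$ and all its derivatives are bounded. We write $\langle\cdot\rangle$ for the average over $z\in\R/2\pi\mathbb Z$.

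We work on a filtered probability space carrying a multidimensional Brownian motion $W$ and an $\mathcal F_0$-measurable $\xi\in L^4$. For $\phi\in\mathcal A$, the state in $\R^n$ and the costs are
\begin{gather}
\dd X_t=b(t,X_t,u_t)\dd t+\sigma(t,X_t,u_t)\dd W_t,\qquad X_0=\xi,\qquad u_t=\phi(t,X_t),\label{sde}\\
V_i(\phi)=\E\Big[\int_0^Tf_i(t,X_t,u_t)\dd t+g_i(X_T)\Big].\label{cost}
\end{gather}
Put $a=\sigma\sigma^\top$, $\Delta_{i,j}=V_i-V_j$, $\Delta^f_{i,j}=f_i-f_j$ and $\Delta^g_{i,j}=g_i-g_j$.

\begin{enumerate}
\item[\textbf{(A1)}] \textbf{[Dynamics]} The maps $b,\sigma$ are continuous, and Lipschitz in $(x,u)$ uniformly in $t$. The matrix $a$ is bounded and uniformly positive definite.
\item[\textbf{(A2)}] \textbf{[Costs]} The maps $f_i,g_i$ are continuous and bounded in absolute value by $C(1+|x|^2)$.
\item[\textbf{(A3)}] \textbf{[Controlled diffusion]} For each $j\in I_N$, the diagonal entry $a_{jj}(t,x,u)=a_j(t,x,u_j)$ does not depend on $u_{-j}$. There are $u_j^+,u_j^-\in U_j$ such that, with $a_j^\pm(t,x)=a_j(t,x,u_j^\pm)$,
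\[
\gamma:=\min_{j\in I_N}\frac{\inf_{t,x}(a_j^+-a_j^-)}{\sup_{t,x}(a_j^++a_j^-)}>0 .
\]
\end{enumerate}

Note that $\gamma<1$. Common noise is allowed, and the drift and costs may depend on all actions. For \eqref{LZdyn} we have $a_j^+-a_j^-\ge(u^+-u^-)^2$, so (A3) holds. By a \emph{cost functional} $J$ we mean any expression \eqref{cost} with data $(f,g)$ satisfying (A2).

\begin{definition}
A map $\Phi:\mathcal A\to\R$ is an $\alpha$-potential function if
\[
|(V_i-\Phi)(\phi_i',\phi_{-i})-(V_i-\Phi)(\phi)|\le\alpha\qquad\text{for all }i\in I_N,\ \phi\in\mathcal A,\ \phi_i'\in\mathcal A_i .
\]
We denote by $\alpha^*$ the infimum of those $\alpha$ for which such a map exists.
\end{definition}

Let $\phi^0,\phi^1,\dots,\phi^M=\phi^0$ be profiles such that $\phi^m$ differs from $\phi^{m-1}$ only in the policy of player $j_m$, and put $j_{M+1}=j_1$. Summing the defining inequality along this path cancels $\Phi$ and gives
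\begin{equation}\label{cycle}
\Big|\sum_{m=1}^M\Delta_{j_m,j_{m+1}}(\phi^m)\Big|\le M\alpha^* .
\end{equation}
In particular, with the policies of the remaining players fixed,
\begin{equation}\label{four}
\big|\Delta_{i,j}(\phi_i',\phi_j')-\Delta_{i,j}(\phi_i,\phi_j')-\Delta_{i,j}(\phi_i',\phi_j)+\Delta_{i,j}(\phi_i,\phi_j)\big|\le4\alpha^* .
\end{equation}

The costs are bounded on $\mathcal A$. Let $\Lambda$ be as in \eqref{Lambda}, and put
\[
d_{i,j}=\sup_{\mathcal A}\Delta_{i,j},\qquad \bar\Lambda=\max_{i,j}\ \osc\Delta_{i,j}=\max_{i,j}(d_{i,j}+d_{j,i}).
\]
The next statement is the usual duality for cycle means.

\begin{proposition}\label{upper}
Under (A1)--(A2),
\begin{equation}\label{mean}
\Lambda=\max\Big\{\frac{d_{i_1,i_2}+d_{i_2,i_3}+\dots+d_{i_k,i_1}}{k}:\ 1\le k\le N,\ i_1,\dots,i_k\text{ distinct}\Big\}.
\end{equation}
There are constants $\lambda_i$ such that $\Phi^*=\min_i(V_i-\lambda_i)$ is a $\Lambda$-potential function. Moreover, $\alpha^*\le\Lambda\le\bar\Lambda\le2\Lambda$.
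\end{proposition}

\paragraph{Proof.}
Call the maximum $\lambda^*$. For any $\Phi$ we have $d_{i,j}\le\sup(V_i-\Phi)-\inf(V_j-\Phi)$. Summing along a cycle gives $\lambda^*\le\Lambda$.

Now give the edge $(i,j)$ the weight $d_{i,j}-\lambda^*$. No cycle has positive weight, so there is a largest weight $\lambda_i$ of a walk starting at $i$, the empty walk included. Then $\lambda_i\ge d_{i,j}-\lambda^*+\lambda_j$ for all $i,j$. Hence $0\le V_i-\lambda_i-\Phi^*\le\lambda^*$. This proves \eqref{mean} and the claim on $\Phi^*$. Finally, the choice $\Phi=V_1$ gives $\Lambda\le\bar\Lambda$, and cycles of length two give $\bar\Lambda\le2\Lambda$. \hfill$\Box$

\paragraph{Basics of martingale problems.}
We use three known facts.

\begin{proposition}\label{known}
Let $\mathsf b,\mathsf a$ be Borel functions of $(t,x)$, with $|\mathsf b|\le C(1+|x|)$ and with $\mathsf a$ symmetric, bounded and uniformly positive definite. Consider the martingale problem with drift $\mathsf b$ and covariance $\mathsf a$.
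\begin{enumerate}
\item[(i)] If the functions $\mathsf a(t,\cdot)$ are equicontinuous on compact sets, the problem has a unique solution for each initial law \cite[Chapters 7 and 10]{SV}.
\item[(ii)] If $\mathsf a$ is Lipschitz in $x$ uniformly in $t$, the marginals of a solution started at time $t_0$ have a density which is jointly continuous and strictly positive on $(t_0,T]\times\R^n$; see \cite{BKR} and \cite[Chapters 6 and 8]{BKRS}.
\item[(iii)] Let $X$ be an It\^o process with drift $B_t$ and covariance rate $A_t$, where $\E\int_0^T(|B_t|+|A_t|)\dd t<\infty$. Suppose that $\E[B_t|X_t]=\mathsf b(t,X_t)$ and $\E[A_t|X_t]=\mathsf a(t,X_t)$ for a.e.\ $t$. Then the problem has a solution with the same one-dimensional marginals as $X$; see \cite{Gy} and \cite[Corollary 3.7]{BS}.
\end{enumerate}
\end{proposition}

\begin{remark}[Road map for Section \ref{s3}]
We first allow the players to condition on a public randomization device, and show that \eqref{cycle} survives. We then give Markov versions of lotteries between profiles. Finally, we build a device through which a single player switches between two such lotteries.
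\end{remark}

\section{Signalling through the diffusion coefficient}\label{s3}

Lemmas \ref{conv}--\ref{avg} assume only (A1)--(A2). They are proved in Appendix \ref{app}.

A \emph{device} is a finite set $E$ together with a Borel probability vector $(p_e(t,x))_{e\in E}$, such that the functions $p(t,\cdot)$ are equicontinuous on compact sets. A \emph{plan} of player $i$ is a family $(\psi_i^e)_{e\in E}$ of smooth policies. A smooth policy is identified with the corresponding constant plan. A device and one plan for each player define the \emph{mixed profile}
\[
\pi(t,x)=\sum_{e\in E}p_e(t,x)\,\delta_{\psi^e(t,x)} .
\]
For a function $q(t,x,u)$, let $q^\pi(t,x)$ be its integral against $\pi(t,x)$. The state under $\pi$ solves the martingale problem for $(b^\pi,a^\pi)$ with the initial law of $\xi$. This problem is well posed by Proposition \ref{known}(i). We put
\[
J(\pi)=\E\Big[\int_0^Tf^\pi(t,X_t)\dd t+g(X_T)\Big].
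\]
For $\phi\in\mathcal A$ we use the same notation with $\pi=\delta_\phi$.

\begin{lemma}\label{conv}
Let $\pi^k,\pi$ be mixed or admissible profiles, and let $X^k$ be the state under $\pi^k$. Suppose that for each component $q$ of $(b,a,f)$, each $\zeta\in C_c(\R^n)$ and each $t'\le T$,
\begin{equation}\label{crit}
\E\Big|\int_0^{t'}(q^{\pi^k}-q^\pi)(t,X^k_t)\,\zeta(X^k_t)\,\dd t\Big|\longrightarrow0 .
\end{equation}
Then $J(\pi^k)\to J(\pi)$.
\end{lemma}

Condition \eqref{crit} holds if $q^{\pi^k}\to q^\pi$ in $L^1(0,T;C(\mathcal K))$ for all compact sets $\mathcal K$. Hence mollifying policies in $(t,x)$, or changing them on a short time interval, alters the costs arbitrarily little. Both operations can be carried out player by player. So finitely many given profiles may be assumed to be smooth and to agree near $t=0$, without affecting which policies they share.

\begin{lemma}\label{pure}
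Fix a device, finitely many plans for each player, finitely many cost functionals, and $\varepsilon>0$. There is a smooth probability vector $(\chi_e(t,x))_{e\in E}$ with the following property. For each choice of the plans, the policies $\phi_i=\sum_e\chi_e\psi_i^e$ satisfy $|J(\phi)-J(\pi)|\le\varepsilon$ for each of the functionals.
\end{lemma}

Here $\phi_i$ depends only on the plan of player $i$. Therefore \emph{\eqref{cycle} and \eqref{four} hold for mixed profiles over a common device}, with plans in place of policies. The same is true of any bound on the change of a cost functional under one player's deviations.

\begin{lemma}\label{mix}
Let $\pi^\omega$, $\omega\in\Omega$, be finitely many mixed profiles with constant devices which agree near $t=0$. There is a continuous, strictly positive probability vector $(w_\omega(t,x))_{\omega\in\Omega}$ such that, for each constant probability vector $M$ and each cost functional $J$,
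\[
J\Big(\sum_\omega\frac{M_\omega w_\omega}{\sum_{\omega'}M_{\omega'}w_{\omega'}}\,\pi^\omega\Big)=\sum_\omega M_\omega J(\pi^\omega).
\]
\end{lemma}

The next lemma is a form of the classical sufficiency of Markov policies; compare \cite[Chapter 5]{Kr}. It shows in particular that $d_{i,j}$ is the value of an ordinary stochastic control problem.

\begin{lemma}\label{markov}
Let $J(u)$ be the cost of a $U$-valued progressively measurable control $u$. For each $\varepsilon>0$ there is a smooth $\psi\in\mathcal A$ with $|J(\psi)-J(u)|\le\varepsilon$.
\end{lemma}

We now introduce a fast variable. For $|\mu|<1$, put $m_\mu(z)=1+\mu\cos z$.

\begin{lemma}\label{avg}
Fix $j\in I_N$, $v\in\R$, $|\mu|<1$ and a plan for each player. Let $p(t,x,z)$ be a continuous probability vector, $2\pi$-periodic in $z$. Suppose that, for some function $A(t,x)$,
\begin{equation}\label{theta}
\sum_ep_e(t,x,z)\,a_{jj}(t,x,\psi^e(t,x))=\frac{A(t,x)-2v\mu\sin z}{m_\mu(z)} .
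\end{equation}
Let $\pi^\varepsilon$ have the device $p(t,x,x_j/\varepsilon-vt/\varepsilon^2)$, and let $\bar\pi$ have the device $\langle p(t,x,\cdot)m_\mu\rangle$. Then $J(\pi^\varepsilon)\to J(\bar\pi)$ as $\varepsilon\to0$, for each cost functional $J$.
\end{lemma}

Under (A3), player $j$ can produce the variance \eqref{theta} by shifting probability between $u_j^+$ and $u_j^-$. Define
\begin{equation}\label{h}
h_j[\mu,A](t,x,z)=\frac{\mu\,(A\cos z+2v\sin z)}{(a_j^+-a_j^-)\,m_\mu(z)} .
\end{equation}
Then
\begin{equation}\label{hid}
A-(a_j^+-a_j^-)\,h_j[\mu,A]=\frac{A-2v\mu\sin z}{m_\mu(z)},\qquad \big\langle h_j[\mu,A]\,m_\mu\big\rangle=0 .
\end{equation}
Suppose that her mixed action has variance $A$, and that she moves the mass $h_j[\mu,A]$ from $u_j^+$ to $u_j^-$. The first identity says that \eqref{theta} holds. The second says that the averaged law of her action is unchanged.

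Let $\nu_j$ denote the mixed action which takes the values $u_j^\pm$ with probability $\frac12$ each.

\begin{proposition}\label{switch}
Assume (A1)--(A3), and put $\beta=\gamma/15$. Let $\psi^0,\psi^1$ be smooth profiles of the players other than $j$ which agree near $t=0$. There are devices $p^\varepsilon$ on a common set $E$, a map $B:E\to\{0,1\}$ and two plans $S^+,S^-$ of player $j$ with the following property. Write $\psi^B$ for the plans $e\mapsto\psi^{B(e)}$, and $J^\varepsilon$ for the cost under $p^\varepsilon$. For each cost functional $J$ and $s=\pm1$,
\begin{align}
\lim_{\varepsilon\to0}J^\varepsilon(S^s,\psi^B)&=\frac{1-s\beta}2\,J(\nu_j,\psi^0)+\frac{1+s\beta}2\,J(\nu_j,\psi^1),\label{sw1}\\
\lim_{\varepsilon\to0}J^\varepsilon(S^s,\psi^0)&=J(\nu_j,\psi^0).\label{sw2}
\end{align}
\end{proposition}

\paragraph{Proof.}
\emph{Step 1: the targets.} Apply Lemma \ref{mix} to $(\nu_j,\psi^0)$ and $(\nu_j,\psi^1)$, and put $y=w_1-w_0\in(-1,1)$. The right side of \eqref{sw1} is the cost of
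\begin{equation}\label{target}
\frac{1-y_s}2\,(\nu_j,\psi^0)+\frac{1+y_s}2\,(\nu_j,\psi^1),\qquad y_s=\frac{y+s\beta}{1+s\beta y}.
\end{equation}
We have $y_s=\bar y+s\hat y$, where
\[
\bar y=\frac{(1-\beta^2)y}{1-\beta^2y^2},\qquad \hat y=\frac{\beta(1-y^2)}{1-\beta^2y^2},\qquad 1-|\bar y|=\frac{(1-|y|)(1+\beta^2|y|)}{1-\beta^2y^2}.
\]
Consequently,
\begin{equation}\label{room}
0\le\hat y\le2\beta(1-|\bar y|).
\end{equation}
This bound holds whatever the profiles and the dynamics are. It is the reason why our constants are universal.

\emph{Step 2: the device.} Put
\[
\eta=\frac{2\gamma}5,\qquad A=\frac{a_j^++a_j^-}2,\qquad 2v=\sup A,\qquad h^s=h_j[s\eta,A],
\]
\[
G=\cos z-\frac A{2v}\sin z,\qquad Y=\bar y+\frac{2\hat y}\eta\,G .
\]
Since $a_j^+-a_j^-\ge2\gamma\sup A$ and $\eta\le\frac25$,
\[
|h^s|\le\frac{\sqrt2\,\eta}{2\gamma(1-\eta)}\le\frac{\sqrt2}3<\frac12 .
\]
Since $|G|\le\sqrt2$ and $4\sqrt2\,\beta\le\eta$, inequality \eqref{room} gives $|Y|\le1$.

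Let $E$ consist of the triples $(e^+,e^-,B)\in\{+,-\}^2\times\{0,1\}$. Under $p(t,x,z)$ the three entries are independent, with
\[
\mathrm{Prob}(e^s=\pm)=\tfrac12\mp h^s,\qquad \mathrm{Prob}(B=1)=\tfrac12(1+Y).
\]
The plan $S^s$ plays $u_j^{e^s}$. The device $p^\varepsilon$ is obtained by substituting $z=x_j/\varepsilon-vt/\varepsilon^2$. It does not depend on $s$.

\emph{Step 3: the limit.} Let player $j$ use $S^s$. By (A3) and \eqref{hid}, Lemma \ref{avg} applies with $\mu=s\eta$, whatever the plans of the others. We have
\[
\langle G\,m_{s\eta}\rangle=\frac{s\eta}2,\qquad \big\langle(A\cos z+2v\sin z)\,G\big\rangle=\frac A2-\frac A2=0 .
\]
Together with \eqref{hid}, this gives $\langle Ym_{s\eta}\rangle=y_s$ and $\langle h^sm_{s\eta}\rangle=\langle h^sYm_{s\eta}\rangle=0$. So under the averaged device, $e^s$ is a fair sign, it is independent of $B$, and $B=1$ has probability $(1+y_s)/2$. The averaged profile is therefore \eqref{target} when the others use $\psi^B$, and $(\nu_j,\psi^0)$ when they use $\psi^0$. \hfill$\Box$

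\begin{remark}
The motion of the wave is what makes $e^s$ and $B$ independent in the limit. For $v=0$, no function $G$ could be correlated with $\cos z$ and orthogonal to $A\cos z+2v\sin z$. This independence lets us treat drifts and costs which couple the actions of different players.
\end{remark}

\section{Main results}\label{s4}

\begin{theorem}\label{th1}
Suppose that (A1)--(A3) hold. Then, for the game with policy sets $(\mathcal A_i)_{i\in I_N}$,
\[
\alpha^*\le\Lambda\le\max_{i,j}\ \osc(V_i-V_j)\le\min\Big\{\frac{1088}{\gamma^2},\ \frac{128(N-1)}{\gamma}\Big\}\,\alpha^* .
\]
\end{theorem}

\begin{corollary}
Under (A1)--(A3), the game is a potential game if and only if every $V_i-V_j$ is constant on $\mathcal A$. If it is an $\alpha$-potential game, then the cost of any single player is a $1088\gamma^{-2}\alpha$-potential function.
\end{corollary}

Both assertions follow at once from the bound on $\osc(V_i-V_j)$. They require the potential property at one initial law only. For two players, the order $\gamma^{-1}$ in Theorem \ref{th1} is optimal, as the next result shows. Its proof is in Appendix \ref{app}.

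\begin{proposition}\label{sharp}
There are a constant $C$ and two-player games satisfying (A1)--(A3), with $\gamma$ arbitrarily small, such that $0<\alpha^*\le C\gamma\Lambda$.
\end{proposition}

\subsection{Mean-field type interactions}

For a vector $x$ of states or actions, put $|x|_N=(\frac1N\sum_r|x_r|^2)^{1/2}$ and $\|x\|_{i,j}=|x_i|+|x_j|+|x|_N$.

\begin{enumerate}
\item[\textbf{(A4)}] \textbf{[Mean-field type interactions]} We have $n=N$ and
\[
\dd X_{t,r}=b_r(t,X_t,u_{t,r})\dd t+\sigma_r(t,X_t,u_{t,r})\dd W_t^r,\qquad r\in I_N,
\]
with independent scalar Brownian motions. There is $L\ge1$ such that $\gamma\ge L^{-1}$ and, for all $r$,
\[
\operatorname{diam}U_r\le L,\qquad \E|\xi_r|^2\le L,\qquad |b_r(t,0,u_r)|\le L,\qquad L^{-1}\le\sigma_r\le L .
\]
For $q=b_r,\sigma_r$,
\[
|q(t,x,u_r)-q(t,x',u_r')|\le L\big(|x_r-x_r'|+|x-x'|_N+|u_r-u_r'|\big).
\]
For all $i,j$ and $q=\Delta^f_{i,j},\Delta^g_{i,j}$,
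\[
|q(t,x,u)-q(t,x',u')|\le L\big(1+\|x\|_{i,j}+\|x'\|_{i,j}\big)\big(\|x-x'\|_{i,j}+\|u-u'\|_{i,j}\big).
\]
\end{enumerate}

The players may be heterogeneous, and no uniform bound is needed on a cost which is common to all of them. For actions in a fixed bounded interval, the two Lipschitz conditions follow from the derivative bounds of \cite[Theorem 4.2]{LZ} with decay exponent one.

\begin{theorem}\label{th2}
Suppose that (A1)--(A4) hold. There is a constant $C$, depending only on $L$ and $T$, such that the game with policy sets $(\mathcal A_i)_{i\in I_N}$ satisfies
\[
\Lambda-CN^{-1/6}\le\alpha^*\le\Lambda ,
\]
where $\Lambda$ is the maximum cycle mean \eqref{mean}. In particular, $\Phi^*=\min_i(V_i-\lambda_i)$ is an $(\alpha^*+CN^{-1/6})$-potential function.
\end{theorem}

\begin{example}
In the example of the introduction, $\Delta_{i,j}=\E\int_0^T(c(u_{t,i})-c(u_{t,j}))\dd t$. Constant policies attain the supremum, so $d_{i,j}=T\osc c$ for $i\ne j$, and $\Lambda=T\osc c$. Thus, for every $N\ge2$,
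\[
\max\Big\{\frac{\gamma^2}{544}\,T\osc c,\ \ T\osc c-CN^{-1/6}\Big\}\le\alpha^*\le T\osc c .
\]
With open-loop controls, $V_0+\sum_i\E\int_0^Tc(u_{t,i})\dd t$ is an exact potential.
\end{example}

\begin{example}
Take \eqref{LZdyn} with $\bar b=0$, and let $V_i=(-1)^i\,\E[\bar X_T]$. With open-loop controls this is again an exact potential game, and a player can move her own cost by only $T(u^+-u^-)/N$. The quantity $\E[\bar X_T]$ ranges over $[Tu^-,Tu^+]$. Taking $\Phi=0$ and using $\bar\Lambda\le2\Lambda$, we get $\Lambda=T(u^+-u^-)$. Hence the closed-loop parameter $\alpha^*$ tends to $T(u^+-u^-)$. Disagreement about the population average is enough to keep $\alpha^*$ of order one, even without private costs.
\end{example}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{s5}

\subsection{Proof of Theorem \ref{th1}}

The first two inequalities are in Proposition \ref{upper}. Fix $i\ne j$, and put
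\[
D=\Delta_{i,j},\qquad \beta=\gamma/15,\qquad \Gamma=4\alpha^*(1+\beta^{-1})\le64\alpha^*/\gamma .
\]

\emph{Step 1: a deviation of player $i$ changes $D$ by at most $\Gamma$.}
Let $(\phi_j,\psi^0)$ and $(\phi_j,\psi^1)$ differ only in the policy of player $i$. By Lemma \ref{conv}, we may assume that they are smooth and agree near $t=0$. Apply Proposition \ref{switch} to player $j$. The plans $\psi^B$ and $\psi^0$ differ only for player $i$. So \eqref{four}, for the device $p^\varepsilon$, gives
\[
\big|D^\varepsilon(S^+,\psi^B)-D^\varepsilon(S^-,\psi^B)-D^\varepsilon(S^+,\psi^0)+D^\varepsilon(S^-,\psi^0)\big|\le4\alpha^* .
\]
Letting $\varepsilon\to0$ and using \eqref{sw1}--\eqref{sw2}, we obtain
\[
\beta\,|D(\nu_j,\psi^1)-D(\nu_j,\psi^0)|\le4\alpha^* .
\]
Next take a fair coin as the device. Both $\nu_j$ and $\phi_j$ are plans for it, so \eqref{four} yields
\[
|D(\phi_j,\psi^1)-D(\phi_j,\psi^0)|\le|D(\nu_j,\psi^1)-D(\nu_j,\psi^0)|+4\alpha^*\le\Gamma .
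\]
By Lemma \ref{pure}, this bound extends to changes of the plan of player $i$ over any fixed device.

\emph{Step 2: player $i$ signals to everybody.}
Let $\phi^0,\phi^1\in\mathcal A$ be arbitrary. Again we may assume that they are smooth and agree near $t=0$. Apply Proposition \ref{switch} to player $i$, with $\psi^r=\phi^r_{-i}$ for $r=0,1$. By Step 1, $|D^\varepsilon(S^+,\psi^B)-D^\varepsilon(S^-,\psi^B)|\le\Gamma$. Hence, by \eqref{sw1},
\[
\beta\,|D(\nu_i,\phi^1_{-i})-D(\nu_i,\phi^0_{-i})|\le\Gamma .
\]
Step 1 also gives $|D(\phi^r)-D(\nu_i,\phi^r_{-i})|\le\Gamma$ for $r=0,1$. Therefore
\[
\osc D\le(2+\beta^{-1})\Gamma\le\frac{17}\gamma\cdot\frac{64\alpha^*}\gamma=\frac{1088\,\alpha^*}{\gamma^2}.
\]

\emph{Step 3: the bound involving $N$.}
By Step 1 and symmetry, a deviation of player $i$ or $j$ changes $D$ by at most $\Gamma$. A deviation of another player $r$ changes $D=\Delta_{i,r}+\Delta_{r,j}$ by at most $2\Gamma$. Changing the policies one at a time gives $\osc D\le2(N-1)\Gamma\le128(N-1)\alpha^*/\gamma$. \hfill$\Box$

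\subsection{Proof of Theorem \ref{th2}}

Only the lower bound needs a proof. The players of a nearly optimal cycle in \eqref{mean} will act as \emph{senders}, each emitting one weak signal. A group of \emph{relays} repeats each signal, and the population selects a profile from the majority votes of the relays. Throughout, $C$ depends only on $L$ and $T$.

\emph{Step 1: normalization and choice of a cycle.}
Fix $u^0\in U$. Subtracting $f_i(t,0,u^0)$ from $f_i$ and $g_i(0)$ from $g_i$ changes neither $\alpha^*$ nor $\Lambda$. We may therefore assume that
\[
|\Delta^f_{i,j}|+|\Delta^g_{i,j}|\le C(1+\|x\|_{i,j}^2).
\]
Apply Gronwall's lemma first to $\E|X_t|_N^2$ and then to each coordinate. This gives $\E|X_{t,r}|^2\le C$ under any control or mixed profile. Hence $|\Delta_{i,j}|\le C$ and $\Lambda\le C$. So we may assume that $N$ is large and that $\Lambda>0$.

Put $\ell=\lfloor N^{1/6}\rfloor\ge2$. There are distinct players $i_1,\dots,i_k$, with $2\le k\le\ell$, such that
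\begin{equation}\label{short}
\frac1k\sum_{m=1}^kd_{i_m,i_{m+1}}\ge\Lambda-\frac C\ell ,
\end{equation}
where the indices are read modulo $k$. Indeed, if an optimal cycle has more than $\ell$ vertices, then some $\ell-1$ consecutive edges of it have total weight at least $(\ell-1)\Lambda$. Closing this path adds one edge of weight at least $-C$.

Set
\[
\tau=\frac1\ell,\qquad \eta=\frac\tau{2L^5},\qquad \delta=\frac\eta{6L^5},\qquad \kappa=\tau2^{-k}.
\]
Let $K$ be the least odd positive integer such that
\begin{equation}\label{K}
4k\,e^{-K\delta^2/8}\le\kappa^2 .
\end{equation}
Then $K\le C\ell^3$, so $k(K+1)\le N$ for large $N$. Let $\mathcal S=\{i_1,\dots,i_k\}$. Choose disjoint sets $\mathcal R_1,\dots,\mathcal R_k\subset I_N\setminus\mathcal S$ of size $K$, with union $\mathcal R$. Put
\[
\mathcal E=\tau+\sqrt{kK/N}\le CN^{-1/6}.
\]

\emph{Step 2: an auxiliary control system.}
Let $\tau_r=\tau$ for $r\in\mathcal S$, $\tau_r=1$ for $r\in\mathcal R$, and $\tau_r=0$ otherwise. For $q=b_r,a_r$, define
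\[
\tilde q(t,x,u_r)=(1-\tau_r)\,q(t,x,u_r)+\frac{\tau_r}2\big(q(t,x,u_r^+)+q(t,x,u_r^-)\big),
\]
and let $\tilde\sigma_r=\sqrt{\tilde a_r}$. These coefficients satisfy (A1), and the bounds and Lipschitz conditions imposed on $b_r,\sigma_r$ in (A4). Moreover, $|\tilde b_r-b_r|+|\tilde\sigma_r-\sigma_r|\le C\tau_r$. Let $\tilde\Delta_{i,j}$ be the cost functional of this system with data $(\Delta^f_{i,j},\Delta^g_{i,j})$. As in Step 1, $|\tilde\Delta_{i,j}|\le C$. We claim that
\begin{equation}\label{aux}
\sup_{\psi\text{ smooth}}\tilde\Delta_{i,j}(\psi)\ge d_{i,j}-C\mathcal E\qquad\text{for }i,j\in\mathcal S .
\end{equation}

Let $X$ and $u$ be given by \eqref{sde} for some $\phi\in\mathcal A$. Let $\tilde X$ solve the auxiliary system with the same $\xi$, $W$ and control process $u$. The errors $\epsilon_r(t)=\E|X_{t,r}-\tilde X_{t,r}|^2$ and their average $\bar\epsilon$ satisfy
\[
\epsilon_r(t')\le C\int_0^{t'}\big(\epsilon_r(t)+\bar\epsilon(t)+\tau_r^2\big)\dd t .
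\]
Gronwall's lemma gives first $\bar\epsilon\le CkK/N$, and then $\epsilon_i+\epsilon_j\le C\mathcal E^2$. By (A4) and the Cauchy--Schwarz inequality, $|\tilde\Delta_{i,j}(u)-\Delta_{i,j}(\phi)|\le C\mathcal E$. Lemma \ref{markov}, applied to the auxiliary system, now proves \eqref{aux}.

\emph{Step 3: the targets.}
Let $\Omega=\{-1,1\}^k$ and $s^0=(-1,\dots,-1)$. For $m=1,\dots,2k$, obtain $s^m$ from $s^{m-1}$ by flipping coordinate $m$ modulo $k$. The words $s^1,\dots,s^{2k}$ are distinct, and $s^{2k}=s^0$. By \eqref{aux} and Lemma \ref{conv}, there are smooth profiles $\psi^\omega$, $\omega\in\Omega$, which agree near $t=0$ and satisfy
\begin{equation}\label{choice}
\tilde\Delta_{i_m,i_{m+1}}(\psi^{s^m})\ge d_{i_m,i_{m+1}}-C\mathcal E,\qquad m=1,\dots,2k .
\end{equation}
Let $(w_\omega)$ be given by Lemma \ref{mix} for these profiles in the auxiliary system. For $s\in\Omega$, put
\[
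M^s_\omega=(1-\tau)\mathbf 1_{\{\omega=s\}}+\kappa,\qquad \vartheta^s_\omega=\frac{M^s_\omega w_\omega}{\sum_{\omega'}M^s_{\omega'}w_{\omega'}} .
\]
Each $M^s$ is a probability vector with entries in $[\kappa,1]$. This fact and Lemma \ref{mix} give, respectively,
\begin{equation}\label{odds}
\kappa w_\omega\le\vartheta^s_\omega\le\frac{w_\omega}\kappa,\qquad \Big|\tilde\Delta_{i,j}\Big(\sum_\omega\vartheta^s_\omega\delta_{\psi^\omega}\Big)-\tilde\Delta_{i,j}(\psi^s)\Big|\le C\tau .
\end{equation}

\emph{Step 4: undoing the errors of a majority vote.}
Given $s\in\Omega$, toss independent $\pm1$ coins, one for each $r\in\mathcal R$, with mean $s_l\delta/2$ when $r\in\mathcal R_l$. Let $P_{ss'}$ be the probability that the majorities in $\mathcal R_1,\dots,\mathcal R_k$ form the word $s'$. By Hoeffding's inequality, each majority differs from $s_l$ with probability at most $e^{-K\delta^2/8}$. In the maximum row sum norm, \eqref{K} therefore gives $\|I-P\|\le\kappa^2/2\le\frac12$. So $P$ is invertible, the rows of $P^{-1}$ sum to one, and $\|P^{-1}-I\|\le\kappa^2$. Define
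\[
\varpi^{s'}_\omega(t,x)=\sum_s(P^{-1})_{s's}\,\vartheta^s_\omega(t,x).
\]
By \eqref{odds}, $\varpi^{s'}_\omega\ge\kappa w_\omega-\kappa^2w_\omega/\kappa=0$. Thus each $\varpi^{s'}$ is a continuous probability vector, and
\begin{equation}\label{invert}
\sum_{s'}P_{ss'}\,\varpi^{s'}=\vartheta^s .
\end{equation}

\emph{Step 5: the device and the plans.}
We use \eqref{h} with $v=0$. By (A4), $a_r^+-a_r^-\ge2L^{-3}$. Hence
\begin{equation}\label{hbound}
|h_r[\mu,A]|\le L^5|\mu|\qquad\text{if }|\mu|\le\tfrac12\text{ and }0\le A\le L^2 .
\end{equation}
Given $(t,x)$ and phases $(z_r)_{r\in\mathcal S\cup\mathcal R}$, the device makes the following draws independently.
\begin{enumerate}
\item[(a)] It tosses independent $\pm1$ coins with means $\cos z_r$, $r\in\mathcal R$, forms the word $s'$ of majorities, and draws $\omega$ from $\varpi^{s'}(t,x)$. Let $Q$ be the resulting law of $\omega$. It does not depend on the phases of the senders.
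\item[(b)] For each $j\in\mathcal S$ and each sign $\varsigma=\pm1$, it draws $e_j^\varsigma\in\{0,+,-\}$. The value $0$ has probability $1-\tau$, and the values $\pm$ have probabilities
\[
\frac\tau2\mp h_j[\varsigma\eta,A_j](z_j),\qquad\text{where }A_j=\sum_\omega Q_\omega\,\tilde a_j(t,x,\psi_j^\omega).
\]
\item[(c)] For each $l$ and each $r\in\mathcal R_l$, it draws $e_r=\pm$ with probability $\frac12\mp H_r$. Here
\[
H_r=\frac{h_r^++h_r^-}2+\frac{\cos z_{i_l}}\eta\,(h_r^+-h_r^-),\qquad h_r^\pm=h_r\Big[\pm\delta,\frac{a_r^++a_r^-}2\Big](z_r).
\]
\end{enumerate}
These are probabilities, since \eqref{hbound} gives $|h_j[\varsigma\eta,A_j]|\le\tau/2$ and $|H_r|\le3L^5\delta/\eta=\frac12$. We substitute $z_r=x_r/\varepsilon_r$, with a separate $\varepsilon_r>0$ for each $r$.

The plans are as follows. A player outside $\mathcal S\cup\mathcal R$ plays her component of $\psi^\omega$. A relay $r$ plays $u_r^{e_r}$. The sender $j=i_l$ has two plans, indexed by $s_l=\pm1$: she plays $\psi_j^\omega$ if $e_j^{s_l}=0$, and $u_j^\pm$ if $e_j^{s_l}=\pm$.

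Each $s\in\Omega$ thus defines a mixed profile $\pi^s$, all over the same device. Flipping $s_l$ changes only the plan of player $i_l$. By \eqref{cycle} and Lemma \ref{pure},
\begin{equation}\label{cyc2}
\sum_{m=1}^{2k}\Delta_{i_m,i_{m+1}}(\pi^{s^m})\le2k\alpha^*\qquad\text{for all }(\varepsilon_r).
\end{equation}

\emph{Step 6: averaging.}
Fix $s$. We let the $\varepsilon_r$ tend to zero one at a time, first for the senders and then for the relays. At each stage, the phases not yet averaged are fixed continuous functions of $x$.

Consider a sender $j=i_l$. The law of $(\omega,e_j^{s_l})$ does not involve the phases of the other senders, and $A_j$ does not involve $z_j$. By \eqref{hid}, her variance is $A_j/m_{s_l\eta}(z_j)$. So Lemma \ref{avg} applies, and averages $z_j$ against $m_{s_l\eta}$. After this averaging, $e_j^{s_l}$ is independent of $\omega$ and has law $(1-\tau,\tau/2,\tau/2)$. Since $\langle m_{s_l\eta}\cos z\rangle=s_l\eta/2$, the function $H_r$ is replaced by $h_r^{s_l}$ for each $r\in\mathcal R_l$.

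Once all senders have been averaged, the variance of a relay $r\in\mathcal R_l$ is $\frac12(a_r^++a_r^-)/m_{s_l\delta}(z_r)$. It does not involve the other phases. So Lemma \ref{avg} averages $z_r$ against $m_{s_l\delta}$. Then $e_r$ becomes a fair sign, and the coins in (a) become independent with means $s_l\delta/2$. By \eqref{invert}, the law of $\omega$ becomes $\vartheta^s$.

Call the limiting mixed profile $\bar\pi^s$. The covariance matrix is diagonal, and $b_r,a_r$ depend only on the action of player $r$. Hence the drift and covariance of $\bar\pi^s$ are exactly those of $\sum_\omega\vartheta^s_\omega\delta_{\psi^\omega}$ in the auxiliary system. The two states therefore have the same law.

It remains to compare the running costs. At each $(t,x)$, the random action $u$ of $\bar\pi^s$ agrees with $\psi^\omega$ outside $\mathcal S\cup\mathcal R$, and each sender departs from $\psi^\omega$ with probability at most $\tau$. For $i,j\in\mathcal S$, the mean of $\|u-\psi^\omega\|_{i,j}$ is thus at most $C\mathcal E$. By (A4), the running costs differ by at most $C\mathcal E(1+\|x\|_{i,j})$. Together with \eqref{odds}, this gives
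\[
\Delta_{i,j}(\bar\pi^s)\ge\tilde\Delta_{i,j}(\psi^s)-C\mathcal E\qquad\text{for }i,j\in\mathcal S .
\]

Inequality \eqref{cyc2} passes to the iterated limit. By \eqref{choice} and \eqref{short},
\[
\alpha^*\ge\frac1k\sum_{m=1}^kd_{i_m,i_{m+1}}-C\mathcal E\ge\Lambda-CN^{-1/6}.
\]
This completes the proof. \hfill$\Box$

\section{Concluding remarks}\label{s6}

Under (A1)--(A3), with Markov feedback of unrestricted slope, being nearly potential and being nearly a team are the same property, up to a factor depending only on $\gamma$. Under (A4), the two quantities differ by $O(N^{-1/6})$. For this policy class, the failure of $\alpha$ to decay which \cite{LZ} anticipated is a property of the game, and no other choice of potential function removes it. The results concern the guarantee provided by an $\alpha$-potential function. They do not say that a particular minimizer is far from being an equilibrium.

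Several questions remain. We do not know whether $\gamma^{-2}$ can be replaced by $\gamma^{-1}$ uniformly in $N$, or whether the rate $N^{-1/6}$ is optimal. Our proofs do not cover degenerate diffusions or control through the drift alone. Finally, each lower bound is attained, up to any given error, by finitely many smooth policies. For a fixed game it therefore persists, up to that error, under a sufficiently large common bound on the policy derivatives. We have not estimated how large this bound must be.

\section{Appendix}\label{app}

\subsection{Proofs of some technical results}

In the proofs of the lemmas, constants may depend on the fixed game. By (A1), uniformly over all controls and mixed profiles,
\begin{equation}\label{mom}
\E\sup_{t\le T}|X_t|^4\le C,\qquad \E|X_t-X_{t'}|^4\le C|t-t'|^2 .
\end{equation}

\paragraph{Proof of Lemma \ref{conv}.}
By \eqref{mom}, the laws of $X^k$ are tight. Let $\mathcal L^k$ and $\mathcal L$ be the generators under $\pi^k$ and $\pi$, and let $F\in C_c^\infty(\R^n)$. The function $(\mathcal L^k-\mathcal L)F$ is a finite sum of integrands of the type in \eqref{crit}. The path functional $x\mapsto\int_0^{t'}\mathcal LF(t,x_t)\dd t$ is bounded and continuous. Hence every limit point solves the martingale problem for $\pi$. By uniqueness, $X^k$ converges in law to the state under $\pi$.

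By (A2) and \eqref{mom}, it follows that $\E[\int_0^Tf^\pi(t,X^k_t)\dd t+g(X^k_T)]\to J(\pi)$. Finally, $\E\int_0^T(f^{\pi^k}-f^\pi)(t,X^k_t)\dd t\to0$. To see this, use \eqref{crit} with a cutoff $\zeta$ equal to one on a large ball, and \eqref{mom} outside the ball. \hfill$\Box$

\paragraph{Proof of Lemma \ref{pure}.}
By mollification and Lemma \ref{conv}, we may assume that $p$ is smooth. Write $E=\{1,\dots,M\}$ and $P_e=p_1+\dots+p_e$, with $P_0=0$. For small $\kappa>0$, let $\varrho_\kappa\le C/\kappa$ be a $C^\infty$ probability density on $\R/\mathbb Z$ supported in $[-\kappa,\kappa]$. Put
\[
\chi_e^\kappa(r,t,x)=\int_{P_{e-1}(t,x)}^{P_e(t,x)}\varrho_\kappa(r-r')\,\dd r',\qquad \chi_e(t,x)=\chi_e^\kappa(t/\kappa^4,t,x).
\]
Then $(\chi_e)$ is a smooth probability vector. It does not depend on the plans. It suffices to verify \eqref{crit} as $\kappa\to0$ for each choice of the plans.

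Fix $q$ and $\zeta$, and let
\[
R^\kappa(r,t,x)=\Big[q\Big(t,x,\sum_e\chi_e^\kappa(r,t,x)\psi^e(t,x)\Big)-q^\pi(t,x)\Big]\zeta(x).
\]
These functions are uniformly bounded. Unless $r$ lies within $\kappa$ of some $P_e(t,x)$, each $\chi_e^\kappa$ equals the indicator of the arc $[P_{e-1},P_e)$. Therefore $|\int_0^1R^\kappa(r,t,x)\dd r|\le C\kappa$.

Also, $\chi^\kappa_e$ is $C/\kappa$-Lipschitz in $(t,x)$. So there is a bounded modulus of continuity $\mathfrak m$, independent of $\kappa$, with
\[
|R^\kappa(r,t,x)-R^\kappa(r,t',x')|\le\mathfrak m\big((|t-t'|+|x-x'|)/\kappa\big).
\]
Split the time axis into intervals of length $\kappa^4$. On each of them, freeze the last two arguments of $R^\kappa(t/\kappa^4,t,X_t)$ at the left endpoint. By \eqref{mom}, $\E|X_t-X_{t'}|\le C\kappa^2$ within an interval, so the total error tends to zero in $L^1$. The frozen integrals add up to $O(\kappa)$. This proves \eqref{crit}. \hfill$\Box$

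\paragraph{Proof of Lemma \ref{mix}.}
The coefficients under $\pi^\omega$ are Lipschitz in $x$. By Proposition \ref{known}(ii), the state has a positive continuous density $\rho^\omega$ on $(0,T]\times\R^n$. These densities coincide for small $t$. So $w_\omega=\rho^\omega/\sum_{\omega'}\rho^{\omega'}$ equals $1/|\Omega|$ for small $t$ and extends continuously to $t=0$.

Draw $\omega$ from $M$ at time zero, independently of the initial state and the noise, and then follow $\pi^\omega$. The expected cost is $\sum_\omega M_\omega J(\pi^\omega)$. By Bayes' formula, the conditional law of $\omega$ given $X_t=x$ is $M_\omega w_\omega/\sum_{\omega'}M_{\omega'}w_{\omega'}$. Hence the conditional drift, covariance and running cost are those of the mixed profile in the statement. By Proposition \ref{known}(iii) and (i), the state under that profile has the same one-dimensional marginals as $X$. The costs are therefore equal. \hfill$\Box$

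\paragraph{Proof of Lemma \ref{markov}.}
By (A1), (A2) and \eqref{mom}, $J(u)$ is continuous under $L^2(\dd t\times\dd\mathbb P)$-convergence of $U$-valued controls. Step controls with finitely many values are dense. We may therefore assume that $u$ has the following form, for a partition $(t_m)$ of $[0,T]$ and a small $\delta>0$. On $[t_m,t_m+\delta)$ it equals a fixed $u^0\in U$. On $[t_m+\delta,t_{m+1})$ it equals an $\mathcal F_{t_m}$-measurable variable $\mathsf u_m$ with values in a finite set $E\subset U$ containing $u^0$.

Condition on an event $\{\mathsf u_m=e\}$ of positive probability. On $[t_m,t_{m+1}]$ the state then solves an equation with a deterministic control. By Proposition \ref{known}(ii), it has a positive continuous density for $t\in(t_m,t_{m+1}]$. Hence $p_e(t,x)=\mathbb P(u_t=e\,|\,X_t=x)$ has a version which extends continuously to $[t_m+\delta,t_{m+1}]\times\R^n$. It is constant on $[t_m,t_m+\delta)\times\R^n$.

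Thus $p$ is a device. By Proposition \ref{known}(iii) and (i), the mixed profile $\sum_ep_e\delta_e$ has the cost $J(u)$. Lemma \ref{pure} concludes the proof. \hfill$\Box$

\paragraph{Proof of Lemma \ref{avg}.}
Let $\theta(t,x,z)$ denote the variance \eqref{theta}. It is continuous, strictly positive, and $C^\infty$ in $z$. Put
\[
\mathcal G_{t,x}=\tfrac12\theta\,\partial^2_{zz}-v\,\partial_z,\qquad Z_t=X^\varepsilon_{t,j}/\varepsilon-vt/\varepsilon^2,
\]
where $X^\varepsilon$ is the state under $\pi^\varepsilon$. Let $\Psi$ be a periodic $C^2$ function, and let $H(t,x)$ be smooth with compact support. It\^o's formula for $\varepsilon^2H(t,X^\varepsilon_t)\Psi(Z_t)$ gives
\begin{equation}\label{ito}
\E\Big|\int_0^{t'}H(t,X^\varepsilon_t)\,(\mathcal G_{t,X^\varepsilon_t}\Psi)(Z_t)\,\dd t\Big|\le C_{H,\Psi}\,\varepsilon\qquad\text{for }\varepsilon\le1 .
\end{equation}

By \eqref{theta},
\[
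\tfrac12\partial^2_{zz}(\theta m_\mu)+v\,\partial_zm_\mu=v\mu\sin z-v\mu\sin z=0 .
\]
On the circle, $\mathcal G_{t,x}$ is a Fredholm operator of index zero from $C^2$ to $C$. By the maximum principle, its kernel consists of the constants. So its range is exactly the set of continuous $R$ with $\langle Rm_\mu\rangle=0$.

Fix $q$ and $\zeta$ as in \eqref{crit}, and let
\[
R(t,x,z)=\Big[\sum_ep_e(t,x,z)\,q(t,x,\psi^e(t,x))-q^{\bar\pi}(t,x)\Big]\zeta(x).
\]
This function is continuous, has compact support, and satisfies $\langle R(t,x,\cdot)m_\mu\rangle=0$. Let $\delta>0$. For each $(t_0,x_0)$, choose $\Psi$ with $\mathcal G_{t_0,x_0}\Psi=R(t_0,x_0,\cdot)$. Then $|\mathcal G_{t,x}\Psi-R(t,x,\cdot)|\le\delta$ for $(t,x)$ near $(t_0,x_0)$. A finite partition of unity over $[0,T]\times\operatorname{supp}\zeta$ gives pairs $(H_l,\Psi_l)$ with
\[
\sup_{t,x,z}\Big|R-\sum_lH_l\,\mathcal G_{t,x}\Psi_l\Big|\le\delta .
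\]
By \eqref{ito}, $\limsup_{\varepsilon\to0}\E|\int_0^{t'}R(t,X^\varepsilon_t,Z_t)\dd t|\le T\delta$. Since $\delta$ is arbitrary, \eqref{crit} holds, and Lemma \ref{conv} applies. \hfill$\Box$

\paragraph{Proof of Proposition \ref{sharp}.}
Take $N=n=2$, $T=1$, a standard Gaussian $\xi$, and $U_i=[-\delta,\delta]$ with $\delta$ small. Let
\[
\dd X_{t,i}=u_{t,i}\,\dd t+(1+u_{t,i})\,\dd W^i_t,\qquad f_1=e^{-|x|^2}u_1,\qquad f_2=g_1=g_2=0 .
\]
With $u_i^\pm=\pm\delta$ we get $\gamma=2\delta/(1+\delta^2)$. Let $\rho$ and $\mathcal L$ be the density and generator of the state under $\phi\in\mathcal A$, and let $\rho^0$ and $\mathcal L^0$ be those of $\xi+W$. Norms and integrals below are over $(0,1)\times\R^2$, and $C$ is independent of $\delta$ and $\phi$. The drift is bounded and the covariance is bounded, Lipschitz in $x$ and uniformly elliptic. So the transition density has a Gaussian upper bound \cite{Ar}, and $\|\rho\|_2<\infty$.

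For $F\in C_c^\infty$, solve $\partial_t\Psi+\mathcal L^0\Psi=-F$ with $\Psi(1,\cdot)=0$. Plancherel's theorem gives $\|\nabla\Psi\|_2+\|\nabla^2\Psi\|_2\le C\|F\|_2$. By It\^o's formula,
\[
\Big|\int F(\rho-\rho^0)\Big|=\Big|\int\rho\,(\mathcal L-\mathcal L^0)\Psi\Big|\le C\delta\|\rho\|_2\|F\|_2 .
\]
Thus $\|\rho-\rho^0\|_2\le C\delta\|\rho\|_2$. For small $\delta$ this yields $\|\rho-\rho^0\|_2\le C\delta$.

Put $\Phi(\phi)=\int e^{-|x|^2}\phi_1\rho^0$. Then $|V_1-\Phi|\le C\delta^2$, and $V_2-\Phi$ does not depend on $\phi_2$. Hence $\alpha^*\le C\delta^2$. The policies $\phi_1=\pm\delta$ show that $2\Lambda\ge\osc V_1\ge\delta/C$ for small $\delta$. Therefore $\alpha^*\le C\gamma\Lambda$, and $\alpha^*>0$ by Theorem \ref{th1}. \hfill$\Box$

\end{document}
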